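# BETA PROCESS POSTERIORS GIVE FINITE-SAMPLE UPPER CONFIDENCE LIMITS FOR CONVEX DECREASING FUNCTIONALS OF THE HAZARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequentist justification of beta process posteriors has been mainly asymptotic. We show that one of them, with prior strength 1 and prior guess tending to zero, is calibrated at every sample size. Take finitely many independent samples under arbitrary independent right censoring, and any closed, convex, increasing set of cumulative hazards that excludes the truth. The probability that this set receives posterior mass at least $1-\alpha$ is at most $\alpha$.

Upper posterior quantiles are therefore guaranteed confidence limits for every continuous, convex, decreasing functional of the hazards. Examples are restricted mean lifetimes, restricted mean residual lifetimes, life annuities and survival standardized with known weights. The theorem holds whenever the number at risk is modified by monotone rules. This covers delayed entry with a common censoring hazard, and transitions out of a Markov chain state that cannot be re-entered. Among vague limits of homogeneous Lévy priors with this calibration property, the beta process of strength 1 gives the smallest limits, and is characterized by doing so. The results are one-sided, and neither convexity nor monotonicity of the rules can be dropped.

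*Key words and phrases.* Beta process, censoring, credible limits, finite-sample coverage, Gaffke's bound, restricted mean, uniformization.

## 1. Introduction and summary

Hjort (1990) introduced the beta processes as conjugate priors for cumulative hazards, and proposed to assess uncertainty by simulating curves from the posterior. One simulation then yields credible limits for any functional of interest. The question is whether such limits can be trusted as confidence limits.

For large samples they can. Kim and Lee (2004) proved a Bernstein–von Mises theorem for a class of priors containing the beta processes. Lo (1993) and Cui and Hannig (2019) obtained corresponding results for a Bayesian bootstrap and for a fiducial distribution. These theorems need the risk sets to grow. They give no guarantee for a small study, for the tail of a heavily censored one, or for an average over many thin strata.

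Two finite-sample results come closest to ours. Fay, Brittain and Proschan (2013) used products of beta variables to set limits for a single survival probability. They proved coverage without censoring and under progressive type II censoring, and supported it by simulation under independent censoring. For the mean of uncensored data, Gaffke (2005) conjectured that a Dirichlet posterior with one added extreme observation yields a valid $p$-value, and Vlassis and Thomas (2026) proved this. We treat censoring and general functionals together.

Write $B=-\log(1-F)$ for the cumulative hazard of a life distribution $F$ on a fixed interval $[0,\tau]$. Let deaths be observed at times $T_i$, with $Y_i$ individuals at risk. Under a beta process of strength 1 whose prior guess tends to zero, the posterior of $B$ is the law $\Pi$ of

$$B^*(t)=\sum_{T_i\le t}E_i/Y_i, \tag{1.1}$$

where the $E_i$ are independent standard exponentials. Our main result, Theorem 4.1, is that under independent censoring

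$$\Pr\{\Pi(\mathscr C)\ge 1-\alpha\}\le\alpha \tag{1.2}$$

for every closed convex set $\mathscr C$ that is stable under the addition of hazard and does not contain the true $B$. There is no remainder term and no condition on the risk sets. The distribution $F$ may have atoms, and $\mathscr C$ may involve several independent samples. In particular, the posterior $1-\alpha$ quantile of the restricted mean $\int_0^\tau e^{-B(t)}dt$ is an upper confidence limit. Without censoring this is Gaffke's bound for identically distributed observations.

The proof uses an idea of Vlassis and Thomas. They compare the sampling law with laws carried by chains of data sets, whose masses are successive differences of the posterior probability. They build the chains by inserting elements at random positions, using an exponential identity and a likelihood ratio inequality. Their variables are independent, though not necessarily identically distributed. Here each death changes both the weight and the probability of all later deaths. We handle this by thinning a Poisson process and lowering the thinning levels one at a time, under a deterministic ceiling for the number at risk.

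Section 2 describes the observation schemes and the posterior. Section 3 proves the basic inequality, for weighted cumulative hazards, and Section 4 derives (1.2) and the confidence limits. Markov chains are treated in Section 5. Section 6 shows that strength 1 is optimal among Lévy priors and that the main hypotheses are needed. Section 7 records what is left open, notably lower limits. Two elementary lemmas are in the Appendix.

## 2. The model and the posterior

### 2.1. Monotone observation schemes

There are $k$ independent samples, with life distributions satisfying $F_h(0)=0$ and $F_h(\tau)<1$. Put $B_h=-\log(1-F_h)$. For continuous $F_h$ this is Hjort's cumulative hazard $A_h$. The parameter $B=(B_1,\dots,B_k)$ lies in the set $\mathscr B$ of $k$-tuples of finite, nondecreasing, right-continuous functions on $[0,\tau]$ that vanish at 0. We give $\mathscr B$ the supremum norm.

**DEFINITION.** A sample follows a *monotone scheme* if its deaths and its number at risk $Y$ can be generated, in distribution, as follows. First a schedule is drawn. It consists of an initial value of $Y$, finitely many times $t_1\le\dots\le t_m$, and nondecreasing maps $\phi_1,\dots,\phi_m$ of $\{0,1,2,\dots\}$ into itself. Given the schedule:

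1. Between scheduled times, the individuals at risk survive an interval $(s,t]$ independently, with probability $\exp\{-B_h(t)+B_h(s)\}$. Each death lowers $Y$ by one.
2. At time $t_j$, after any deaths at that time, $Y$ is replaced by $\phi_j(Y)$.

Withdrawing $r$ survivors at a fixed time is the map $y\mapsto(y-r)^+$. A delayed entry is the map $y\mapsto y+1$. The most important case needs a short argument.

**PROPOSITION 2.1.** *Let $X_1,\dots,X_n$ be iid lifetimes, right censored at times $c_1,\dots,c_n$ that are jointly independent of the lifetimes. Then the sample follows a monotone scheme.*

**PROOF.** Condition on the censoring times, number them so that $c_1\le\dots\le c_n$, and carry out the withdrawals in this order. Just before the $j$th, those at risk are the survivors among individuals $j,\dots,n$. The record of death times and numbers at risk up to that point is unchanged by permutations of $X_j,\dots,X_n$. Given this record, with $y$ at risk, individual $j$ is therefore alive with probability $y/(n-j+1)$. The remaining lifetimes of the survivors are iid whether or not $j$ is among them. So we may take

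$$\phi_j(y)=y-I\{M_j\le y\}, \tag{2.1}$$

with independent $M_j$ uniform on $\{1,\dots,n-j+1\}$. These maps are nondecreasing. □

### 2.2. The unit beta posterior

Let $N$ count the observed deaths in one sample. By Corollary 4.1 of Hjort (1990), the prior $A\sim\text{beta}\{c,A_0\}$ gives the posterior

$$A\sim\text{beta}\Big\{c+Y,\ \int_0^{\cdot}\frac{c\,dA_0+dN}{c+Y}\Big\}.$$

Take $c\equiv1$ and let $A_0$ tend to zero on $[0,\tau]$. Only the jumps at observed death times remain. If $d$ of $y$ individuals die at such a time, the jump of $A$ is beta$\{d,y-d+1\}$. The corresponding jump of $B$ is distributed as a sum of independent exponentials with rates $y,y-1,\dots,y-d+1$.

This gives (1.1), provided tied deaths are assigned the successive numbers at risk $y,y-1,\dots$. We call the law $\Pi$ of $B^*=(B_1^*,\dots,B_k^*)$, with independent components, the *unit beta posterior*. Throughout, $\Pr$ denotes sampling probability under the true $B$, and $0<\alpha<1$.

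**REMARK 2A.** The curve $e^{-B^*}$ is also the upper fiducial curve of Cui and Hannig (2019). Its value at a point is the beta product behind the upper limit of Fay, Brittain and Proschan (2013). Under the conditions of Cui and Hannig's functional Bernstein–von Mises theorem, its limits for a restricted mean agree to first order with those based on the Kaplan–Meier estimator. In that case the guarantee proved below costs nothing asymptotically.

## 3. Weighted cumulative hazards

### 3.1. The basic inequality

For Borel functions $v_1,\dots,v_k$ write $\langle v,B\rangle=\sum_h\int_{(0,\tau]} v_h\,dB_h$.

**THEOREM 3.1.** *Let each sample follow a monotone scheme, and let the $v_h$ be positive, bounded and bounded away from zero. Then*

$$\Pr\big[\,\Pi\{\langle v,B^*\rangle\le\langle v,B\rangle\}\le\alpha\,\big]\le\alpha. \tag{3.1}$$

We begin with some reductions. It suffices to prove (3.1) given the schedules, so take them as fixed. Then all numbers at risk are bounded by some $n\ge1$. Put $a=\langle v,B\rangle$. If $a=0$ there are no deaths and the posterior probability is 1, so assume $a>0$.

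Next change time in sample $h$ by $\sigma_h(u)=\inf\{t:B_h(t)\ge u\}$, for $0<u\le B_h(\tau)$. We have $\sigma_h(u)\le t$ exactly when $u\le B_h(t)$. The sample can therefore be generated by letting individuals die at unit rate in the time $u$, applying the maps $\phi_j$ in order at the times $B_h(t_j)$, and reporting a death at $u$ as a death at $\sigma_h(u)$. Tied deaths then receive the numbers at risk prescribed in Section 2.2. Also $\int v_h(\sigma_h(u))\,du=\int v_h\,dB_h$. From now on we use the time $u$ and write $v_h(u)$ for $v_h(\sigma_h(u))$.

For a finite list $Q$ of positive rates, repetitions allowed, put

$$K(Q)=P\Big\{\sum_{q\in Q}E_q/q\le a\Big\},$$

with independent standard exponentials $E_q$. Say that a death at $u$ in sample $h$, with $y$ at risk, *records* the rate $y/v_h(u)$. The posterior probability in (3.1) is $K$ of the list of recorded rates.

Finally, put $\rho(y)=\max(y,1)$. While a sample has nobody at risk, add fictitious deaths at unit rate, which leave $Y$ at zero and record $1/v_h(u)$. Deaths now occur with intensity $\rho(Y)$, record $\rho(Y)/v_h(u)$, and replace $Y$ by $(Y-1)^+$. Let $Q_{\rm obs}$ be the resulting list. Extra rates can only lower $K$, so it is enough to prove

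$$\Pr\{K(Q_{\rm obs})\le\alpha\}\le\alpha. \tag{3.2}$$

### 3.2. Trials and ceilings

A *trial* $x=(h,u,z)$ consists of a sample $h$, a time $u$ and a real *level* $z\ge1$. Its *rate* is $z/v_h(u)$. In every set of trials considered below, the times within a sample are distinct from each other and from the scheduled times. For a finite set $C$ of trials, $K(C)$ means $K$ of the list of their rates.

The set $C$ defines an experiment in which deaths can occur only at trials. Run through each sample in time order, applying the scheduled maps. At a trial $(h,u,z)$ reached with $y$ at risk, a death occurs with probability $\rho(y)/z$. As before, it records $\rho(y)/v_h(u)$ and replaces $y$ by $(y-1)^+$.

We must make sure that $\rho(y)/z\le1$. Define the *ceiling* of $C$, in each sample, to be the deterministic path that starts at the initial number at risk, follows the scheduled maps, and at a trial of level $z$ makes the move

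$$y\mapsto\min(y,\lceil z\rceil-1). \tag{3.3}$$

Let $\bar y_C(x)$ be the ceiling just before the trial $x$. Call $C$ *admissible* if $\rho(\bar y_C(x))\le z$ for every $x=(h,u,z)$ in $C$. A trial is *tight* if equality holds, and *slack* otherwise. For admissible $C$, let $r(C)$ be the probability that the list recorded in its experiment has $K\le\alpha$.

**LEMMA 3.1.** *Let $C$ be admissible.*

(i) *The number at risk never exceeds the ceiling, so the experiment is well defined.*

(ii) *If every trial of $C$ is tight, then $r(C)=I\{K(C)\le\alpha\}$.*

(iii) *Let $x=(h,u,z)$ be slack in $C$. Put $z'=\rho(\bar y_C(x))$ and $x'=(h,u,z')$, and let $p>p'$ be the rates of $x$ and $x'$. If $C'\supset C$ is admissible and $D'=C'\setminus\{x\}$, then $D'$ and $D'\cup\{x'\}$ are admissible, and*

$$r(C')=\frac{p'}{p}\,r(D'\cup\{x'\})+\Big(1-\frac{p'}{p}\Big)r(D'). \tag{3.4}$$

**PROOF.** (i) Proceed in time order. The scheduled maps preserve the inequality, because they are nondecreasing. At a trial we then have $Y\le z$. If $Y<z$, then $Y\le\lceil z\rceil-1$ already. If $Y=z$, a death is certain. Either way the inequality survives the move (3.3).

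(ii) By induction in time order, $Y$ equals the ceiling, and every trial produces a death that records the rate of that trial.

(iii) The map (3.3) is nondecreasing and never raises $y$. Hence adding trials can only lower the ceiling. In particular $\rho(\bar y_{C'}(x))\le z'<z$, so the move (3.3) at $x$ does nothing to the ceiling of $C'$. Thus $D'$ has the same ceiling as $C'$, and is admissible. In $D'\cup\{x'\}$ the condition holds at $x'$ by the inequality just given. It holds at the other trials because the ceiling has not been raised.

For (3.4), write $\rho(y)/z=(z'/z)\{\rho(y)/z'\}$. Performing $x$ thus amounts to performing $x'$ with probability $z'/z=p'/p$, and doing nothing otherwise. □

### 3.3. Plans

A *plan* $\mathcal P=(C;x_1,\dots,x_M)$ consists of a set of trials and a sequence of $M\ge0$ further trials, such that all the sets $C_j=C\cup\{x_1,\dots,x_j\}$, $0\le j\le M$, are admissible. The sequence need not be in time order. The *value* of the plan is

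$$V(\mathcal P)=\sum_{j=0}^M r(C_j)\{K(C_j)-K(C_{j+1})\}, \tag{3.5}$$

where $K(C_{M+1})$ is read as 0. The differences are nonnegative and sum to $K(C)$, so

$$V(\mathcal P)\le K(C). \tag{3.6}$$

The next lemma is the central step. A slack trial can be lowered without loss of value, provided it is postponed to a suitably random position in the plan.

**LEMMA 3.2.** *Let $\mathcal P=(C;x_1,\dots,x_M)$ be a plan in which $x$ is slack in $C$. Define $x'$ as in Lemma 3.1(iii), and put $D=C\setminus\{x\}$. Then*

$$\mathcal P_J=(D;x_1,\dots,x_J,x',x_{J+1},\dots,x_M),\qquad 0\le J\le M,$$

*and $\mathcal P_{M+1}=(D;x_1,\dots,x_M)$ are plans. There are weights $\lambda_J\ge0$ with sum 1 such that*

$$V(\mathcal P)\le\sum_{J=0}^{M+1}\lambda_JV(\mathcal P_J). \tag{3.7}$$

**PROOF.** They are plans by Lemma 3.1(iii). Let $q_j$ be the rate of $x_j$, and set $q_{M+1}=0$. For $0\le j\le M$ let $D_j=D\cup\{x_1,\dots,x_j\}$, let $Q_j$ be its list of rates, and let $\Lambda_j$ be the product of these rates. We write $Q+q$ for the list $Q$ with $q$ appended, and put $Q_{M+1}=Q_M+q_{M+1}$.

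As in the Appendix, $e_Q$ is the convolution of the functions $e^{-qt}$, $q\in Q$. In this proof it is always evaluated at $a$. For $0\le j\le M$ define

$$g_j=e_{Q_{j+1}+p},\qquad g_j'=e_{Q_{j+1}+p'},\qquad \psi_j=g_j/g_j'.$$

Lemma A.1(iii) gives $0<\psi_0\le\dots\le\psi_M<1$. Set $\psi_{-1}=0$, $\psi_{M+1}=1$ and $\lambda_J=\psi_J-\psi_{J-1}$.

By Lemma A.1(i), $K(C_j)-K(C_{j+1})=\Lambda_j\,p\,g_j$. Together with (3.4) this gives

$$V(\mathcal P)=\sum_{j=0}^M\Lambda_jg_j\big\{p'\,r(D_j\cup\{x'\})+(p-p')\,r(D_j)\big\}. \tag{3.8}$$

We compare these coefficients with those on the right of (3.7).

The set $D_j\cup\{x'\}$ occurs in $\mathcal P_J$ exactly when $J\le j$, and the next rate is then $q_{j+1}$. Its coefficient is $\psi_j\Lambda_jp'g_j'=\Lambda_jp'g_j$, as in (3.8).

The set $D_j$ occurs in $\mathcal P_j$ with next rate $p'$, and in each $\mathcal P_J$, $J>j$, with next rate $q_{j+1}$. Its coefficient is $\Lambda_j$ times

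$$(\psi_j-\psi_{j-1})\,e_{Q_j+p'}+(1-\psi_j)\,e_{Q_{j+1}}. \tag{3.9}$$

Lemma A.1(ii) and the definition of the $\psi_j$ yield

$$\begin{aligned}
\psi_j\,(e_{Q_j+p'}-e_{Q_{j+1}})&=(q_{j+1}-p')\,g_j,\\
e_{Q_{j+1}}&=e_{Q_j+p}-(q_{j+1}-p)\,g_j,\\
\psi_{j-1}\,e_{Q_j+p'}&=I\{j\ge1\}\,e_{Q_j+p}.
\end{aligned}$$

Add the first two lines and subtract the third. This shows that (3.9) equals $(p-p')g_j+I\{j=0\}\,e_{Q_0+p}$. The right side of (3.7) therefore exceeds (3.8) by $\Lambda_0\,e_{Q_0+p}\,r(D)\ge0$. □

**LEMMA 3.3.** *Every plan has value at most $\alpha$.*

**PROOF.** Let $L$ be the sum of $\lceil z\rceil$ over all trials in the plan. We use lexicographic induction on $(L,M)$.

Suppose $C$ has a slack trial. Its new level $z'$ is an integer below $z$, so every $\mathcal P_J$ in Lemma 3.2 has smaller $L$. The claim follows from (3.7).

Suppose all trials of $C$ are tight, which includes the case of empty $C$. If $K(C)\le\alpha$, use (3.6). If $K(C)>\alpha$, then $r(C)=0$ by Lemma 3.1(ii). The value is then 0 if $M=0$. Otherwise it equals the value of $(C_1;x_2,\dots,x_M)$, which has the same $L$ and smaller $M$. □

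**PROOF OF THEOREM 3.1.** Choose $\kappa$ so that $\kappa v_h\ge n$ everywhere. In sample $h$ take a Poisson process of intensity $\kappa v_h(u)\,du$, and regard a point $u$ as a trial of level $\kappa v_h(u)$. Almost surely every subset of these trials is admissible, and every trial has rate $\kappa$. Performing all of them produces deaths with intensity $\rho(Y)$, so the recorded list is distributed as $Q_{\rm obs}$. This is the usual thinning construction; compare Lewis and Shedler (1979).

The total number of trials is Poisson with mean $\kappa a$. Given that it is $j$, they may be taken to be the first $j$ terms of an iid sequence $x_1,x_2,\dots$. With $C_j=\{x_1,\dots,x_j\}$, we have

$$K(C_j)-K(C_{j+1})=e^{-\kappa a}(\kappa a)^j/j!.$$

Consequently

$$\Pr\{K(Q_{\rm obs})\le\alpha\}=E\sum_{j\ge0}r(C_j)\{K(C_j)-K(C_{j+1})\}.$$

The sum over $j<M$ is at most the value of $(\emptyset;x_1,\dots,x_M)$, and hence at most $\alpha$. Letting $M$ grow proves (3.2). □

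## 4. Convex sets and credible limits

### 4.1. Calibration of the posterior

Call $\mathscr C\subset\mathscr B$ *increasing* if $B'+B''\in\mathscr C$ whenever $B'\in\mathscr C$ and $B''\in\mathscr B$. Such a set is an assertion that mortality is high, in some sense.

**THEOREM 4.1.** *Let $k$ independent samples follow monotone schemes, for example independent right censoring. Let $\mathscr C\subset\mathscr B$ be closed, convex and increasing, and suppose that the true $B$ is not in $\mathscr C$. Then the unit beta posterior satisfies*

$$\Pr\{\Pi(\mathscr C)\ge1-\alpha\}\le\alpha.$$

If the event is not measurable, $\Pr$ may be read as outer probability.

**PROOF.** We may assume that $\mathscr C$ is nonempty. It is a closed convex subset of the Banach space of $k$-tuples of right-continuous functions with left limits that vanish at 0. By the Hahn–Banach theorem there are a continuous linear functional $\ell$ and an $\eta>0$ such that

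$$\ell(B')\ge\ell(B)+\eta\qquad\text{for all }B'\in\mathscr C.$$

By Lemma A.2, applied to each component, $\ell=\langle w,\cdot\rangle$ on $\mathscr B$. Here $w_h(s)$ is the value of $\ell$ at a unit jump at time $s$ in component $h$, and the $w_h$ are bounded and Borel. Any positive multiple of such a jump can be added to a member of $\mathscr C$, and $\ell$ is bounded below on $\mathscr C$. Hence $w_h\ge0$.

Put $v_h=w_h+\varepsilon$, where $\varepsilon>0$ and $\varepsilon\sum_hB_h(\tau)<\eta$. For $B'\in\mathscr C$,

$$\langle v,B'\rangle\ge\ell(B')\ge\ell(B)+\eta>\langle v,B\rangle.$$

So $\Pi(\mathscr C)\ge1-\alpha$ implies $\Pi\{\langle v,B^*\rangle\le\langle v,B\rangle\}\le\alpha$, and Theorem 3.1 applies. □

The weights $v_h$ depend on the unknown $B$, but they appear only in the proof. This is why Theorem 3.1 was needed for arbitrary weights. The passage from half-spaces to convex sets is a familiar device; see Martin (2024).

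### 4.2. Upper limits

Call a real functional $\theta$ on $\mathscr B$ *decreasing* if $\theta(B'+B'')\le\theta(B')$ for all $B',B''\in\mathscr B$. Its upper credible limit is

$$U_\alpha=\inf\big\{u:\Pi\{\theta(B^*)\le u\}\ge1-\alpha\big\}.$$

**THEOREM 4.2.** *Let $k$ independent samples follow monotone schemes. Let $\theta$ be decreasing, with closed convex sublevel sets; this holds if $\theta$ is decreasing, convex and continuous. Then, for every $B\in\mathscr B$,*

$$\Pr\{\theta(B)\le U_\alpha\}\ge1-\alpha.$$

**PROOF.** For $u<\theta(B)$ the set $\{\theta\le u\}$ satisfies the conditions of Theorem 4.1. Hence $\Pr\{U_\alpha<u\}\le\alpha$. Now let $u$ increase to $\theta(B)$. □

Write $S_h=e^{-B_h}$, and omit the index when $k=1$.

**COROLLARY 4.1.** *Under monotone schemes, $U_\alpha$ has coverage at least $1-\alpha$ for each of the following.*

(i) *$\sum_h\int S_h\,dW_h$, for given finite measures $W_h$ on $[0,\tau]$. This includes survival probabilities, restricted means, temporary life annuities, and their weighted averages over strata.*

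(ii) *The restricted mean residual life $\int_s^\tau S(t)/S(s)\,dt$.*

(iii) *The restricted mean life $\int_0^\tau\prod_hS_h(t)\,dt$ of a series system whose components are tested separately.*

(iv) *The largest excess $\sup_{s\le t\le\tau}\{S(t)-S_0(t)\}$ over a given survival curve $S_0$.*

(v) *Any quantile of $\min(X,\tau)$, where $X$ has distribution $F$.*

**PROOF.** The function $\exp[-\sum_h\{B_h(t_h)-B_h(s_h)\}]$, with $s_h\le t_h$, is convex and decreasing. It is also Lipschitz, uniformly in the time points. Integrals against finite measures and suprema preserve these properties, which gives (i)–(iv). In (v), a sublevel set is empty, is all of $\mathscr B$, or has the form $\{B(u)\ge b\}$. □

**REMARK 4A.** In (i) the condition $F_h(\tau)<1$ can be removed for independently censored samples. Mix each $F_h$ with a mass $\varepsilon$ beyond $\tau$. This does not lower the functional, and the law of the data converges in total variation as $\varepsilon\to0$.

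Without censoring, $1-e^{-B^*}$ puts Dirichlet$(1,\dots,1)$ weights on the observations and on one extra point beyond $\tau$. So (i) contains Gaffke's upper bound for the mean of iid bounded variables, by a proof that does not use the theorem of Vlassis and Thomas.

## 5. Markov chains

Consider $n$ independent copies of a finite-state Markov chain, with finite continuous cumulative hazards $A_{ij}$ on $[0,\tau]$. Represent censoring by an additional absorbing state, so that its hazard may depend on time and on the current state. Fix a state $i$ and a set $J$ of destinations, and put $B=\sum_{j\in J}A_{ij}$. Define $B^*$ by (1.1), with the transitions from $i$ into $J$ as deaths and the number in state $i$ as the number at risk. For a single destination this is the posterior of Theorem 5.2 in Hjort (1990), with strength 1 and vanishing prior guess.

**THEOREM 5.1.** *If state $i$ cannot be re-entered after it has been left, then Theorems 4.1 and 4.2 hold for $B$.*

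**PROOF.** Condition on who enters $i$, and when. By the Markov property, the individuals then leave $i$ independently, with hazards $A_{ij}$. Each entry is a map $y\mapsto y+1$.

Let $\Gamma$ be the total cumulative hazard from $i$ to states outside $J$. At the points of a Poisson process with mean function $n\Gamma$, apply maps (2.1) with independent $M_j$ uniform on $\{1,\dots,n\}$. This removes individuals with intensity $Y\,d\Gamma$, as required. The scheme is therefore monotone. □

We obtain guaranteed lower limits for $A_{ij}(t)$, by taking $\theta=-B(t)$. Letting $J$ consist of all destinations other than censoring, we obtain upper limits for the probability of staying in $i$ throughout an interval, and for the restricted expected stay.

## 6. Optimality, and the role of the hypotheses

### 6.1. A characterization of the beta process

Hjort's Theorem 4.2 covers general Lévy priors. Consider a homogeneous one, with Lévy measure $f(s)\,ds\,dH(t)$ for the jumps $s\in(0,1)$ of $A$, and let $H$ tend to zero. For data without ties, the limiting posterior has independent jumps at the deaths and no other mass. With $y$ at risk, the jump of $A$ has density proportional to

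$$s(1-s)^{y-1}f(s). \tag{6.1}$$

More generally, call a *Lévy rule* any rule that gives $B^*$ independent nonnegative jumps at the deaths and no other mass, the distribution function $G_y$ of a jump depending only on the number $y$ at risk.

**THEOREM 6.1.** *For a Lévy rule, and continuous life distributions, the following are equivalent.*

(a) *The conclusion of Theorem 4.1 holds for all monotone schemes, all sets $\mathscr C$ allowed there, and all $\alpha$.*

(b) *It holds for one uncensored sample of any size, the sets $\{B(\tau)\ge b\}$, and all $\alpha$.*

(c) *$G_y(x)\ge1-e^{-yx}$ for all $y\ge1$ and $x>0$.*

*For every decreasing functional, such a rule therefore gives upper limits at least as large as those of the unit beta posterior. Among the rules (6.1), equality holds throughout (c) only for the beta process of strength 1.*

**PROOF.** Clearly (a) implies (b). Assume (b), and take $y$ uncensored individuals, with true $B(\tau)=x<b$. With probability $1-e^{-yx}$ there is at least one death. The set $\{B(\tau)\ge b\}$ then has mass at least $1-G_y(b)$. Hence $1-e^{-yx}\le\alpha$ whenever $G_y(b)<\alpha<1$, so that $1-e^{-yx}\le G_y(b)$. Letting $b$ decrease to $x$ gives (c).

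Under (c), the jumps of the rule can be coupled to lie below those in (1.1). An increasing set then has no more mass than under $\Pi$. This gives (a) and the comparison of limits.

Finally, $G_1$ is standard exponential exactly when the density (6.1) with $y=1$ is uniform. This means that $f(s)$ is proportional to $1/s$, which is the Lévy density of the beta process of strength 1. □

For a beta process of constant strength $c$, $G_y$ is exponential with rate $y+c-1$. Its vague limit is thus calibrated if and only if $c\ge1$. In particular the Bayesian bootstrap, which corresponds to $c=0$, is not.

### 6.2. Two counterexamples

**PROPOSITION 6.1.** *Theorem 4.1 fails if convexity is omitted. It also fails if monotone schemes are replaced by arbitrary censoring that depends only on the observed past.*

**PROOF.** Choose $p<\alpha$ with $2p-p^2>\alpha$, and put $\mu=-\log(1-p)$. Choose $\eta>0$ with $1-e^{-\mu-\eta}<\alpha$.

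For the first claim take two samples of one individual each, with $B_1(\tau)=B_2(\tau)=\mu$. The set $\{\max_hB_h(\tau)\ge\mu+\eta\}$ is closed and increasing, and excludes the truth. If either individual dies, its posterior mass is at least $e^{-\mu-\eta}>1-\alpha$. This happens with probability $2p-p^2$.

For the second take $n$ individuals, $\tau=2$, and a continuous $B$ with $B(1)=\mu/n$ and $B(2)-B(1)=\mu$. If nobody has died by time 1, censor all but one. Otherwise censor nobody. Choose $w>0$ with $1-\exp\{-\mu-(\mu+\eta)/w\}<\alpha$, and let

$$\mathscr C=\big\{B':nB'(1)+w\{B'(2)-B'(1)\}\ge\mu+w\mu+\eta\big\}.$$

This set is closed, convex and increasing, and excludes $B$.

With probability $(1-p)p$ nobody dies by time 1 and the remaining individual dies by time 2. Then $\Pi(\mathscr C)=\exp\{-\mu-(\mu+\eta)/w\}>1-\alpha$.

With probability $p$ somebody dies by time 1. Then $nB^*(1)\ge E_1$, and $n-O_p(1)$ individuals are followed through the second period. So $B^*(2)-B^*(1)\to\mu$ in probability as $n\to\infty$, and $\Pi(\mathscr C)\ge e^{-\mu-\eta}-o_p(1)$.

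The limit inferior of $\Pr\{\Pi(\mathscr C)\ge1-\alpha\}$ is therefore at least $2p-p^2>\alpha$. □

Censoring that depends only on the past leaves the likelihood, and hence the posterior, unchanged. The second example shows that it can nevertheless destroy calibration. The rule used there sends $n$ survivors to 1 and $n-1$ survivors to $n-1$, so it is not monotone.

## 7. Further developments

**7A. Lower limits.** Our results are one-sided, and for the unit beta posterior this cannot be avoided. When no death is observed it is concentrated at $B=0$, so its lower limits for survival are not valid. A natural remedy is to add one artificial death, at the time least favourable to the functional. We have not been able to prove that this gives a valid lower limit for the restricted mean under censoring.

**7B. Competing risks and transition probabilities.** A cumulative incidence increases in one hazard and decreases in another, so Theorem 4.2 does not cover it. Functionals involving several successive states meet a further obstacle. A transition out of one state raises the number at risk in the next, and then adding trials no longer lowers the ceiling.

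**7C. Other risk structures.** The proof needs the individuals at risk to be interchangeable. It does not cover delayed entry combined with censoring that depends on the entry time, nor the Cox model. In both cases the future of the risk set depends on who has died.

## APPENDIX

For a nonempty finite list $Q$ of nonnegative rates, let $e_Q$ be the convolution on $[0,\infty)$ of the functions $e^{-qt}$, $q\in Q$. Let $\Lambda(Q)$ be the product of the rates, with $\Lambda(\emptyset)=1$. Put $K(Q+0)=0$.

**LEMMA A.1.** (i) *If $Q$ is a possibly empty list of positive rates and $q\ge0$, then $K(Q)-K(Q+q)=\Lambda(Q)\,e_{Q+q}(a)$.*

(ii) *For any list $Q$ and $p,q\ge0$, we have $e_{Q+p}-e_{Q+q}=(q-p)\,e_{Q+p+q}$.*

(iii) *Let $p>p'>0$ and let $Q$ be nonempty. The ratio $e_{Q+p}(a)/e_{Q+p'}(a)$ lies in $(0,1)$, and does not decrease when a rate $q\ge0$ is appended to $Q$.*

**PROOF.** (i) Let $Z$ be the sum of exponentials defining $K(Q)$. The difference equals $E[e^{-q(a-Z)};Z\le a]$. The variable $Z$ has density $\Lambda(Q)e_Q$, or is zero if $Q$ is empty.

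(ii) For empty $Q$ this is a direct integration. In general, convolve with $e_Q$.

(iii) The ratio is $Ee^{-(p-p')X}$, where $X$ has density proportional to $e^{-p'x}e_Q(a-x)$ on $(0,a)$. So it lies in $(0,1)$. Convolution preserves log-concavity (Ibragimov, 1956); after an exponential tilt this applies to zero rates as well. Hence $e_Q$ is log-concave, and

$$\frac{e_{Q+q}(t)}{e_Q(t)}=\int_0^te^{-qs}\,\frac{e_Q(t-s)}{e_Q(t)}\,ds$$

is nondecreasing in $t$. Appending $q$ thus multiplies the density of $X$ by a nonincreasing function. This makes $X$ stochastically smaller, so the expectation cannot decrease. □

**LEMMA A.2.** *Let $\ell$ be a linear functional, continuous in the supremum norm, on the right-continuous functions on $[0,\tau]$ that have left limits and vanish at 0. Put $w(s)=\ell(I_{[s,\tau]})$ for $0<s\le\tau$. Then $w$ is bounded and Borel, and $\ell(B)=\int w\,dB$ for every nondecreasing $B$ in this space.*

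**PROOF.** For $s_0<\dots<s_m$ and suitable signs,

$$\sum_i|w(s_{i-1})-w(s_i)|=\ell\Big(\sum_i\pm I_{[s_{i-1},s_i)}\Big)\le\|\ell\|.$$

So $w$ has bounded variation. In particular it is bounded and Borel, with at most countably many discontinuities.

The formula holds for step functions, and by uniform convergence for the jump part of $B$. For the continuous part, move the mass of each cell of a fine partition to its right endpoint. The resulting step functions converge uniformly to the continuous part. Their integrals of $w$ converge by dominated convergence, since a continuous measure gives no mass to the discontinuities of $w$. □
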